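# FIXED FIRST ORDER MERIT FUNCTIONS AND THE MARATOS EFFECT: OPTIMALITY OF THE PENALTY EXPONENT √2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The step length below which a merit function is certain to accept the unit stepsize in sequential quadratic programming is studied for normalized equality constrained problems. This length is expressed in terms of a bound $\tau$ on the Hessian error off the tangent plane and a bound $\kappa$ on the constraint curvature. Every fixed merit function of the point, the multiplier, the function values and the gradients is shown to be matched, up to absolute constants, by an augmented Lagrangian with a fixed convex penalty. Such functions can guarantee a length of order $\min\{\tau^{-a},\kappa^{-b}\}$ if and only if $a,b>1$ and $(a-1)(b-1)\ge 1/2$. Essentially quadratic penalties attain every point of the boundary. For $\tau=\kappa=K$, the best power law valid for all $K$ is $K^{-1-1/\sqrt2}$, attained by the penalty exponent $\sqrt2$. A corresponding sharp bound on the number of iterations is obtained for convex penalties on two families of quadratic examples.

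Key Words: Merit functions, sequential quadratic programming, Maratos Effect, essentially quadratic penalty, lower bounds

## 1. Introduction

Sequential quadratic programming (SQP) methods compute a search direction from a quadratic model of a constrained problem and then select a stepsize that reduces a merit function. Their fast local convergence depends on the stepsize reaching unity. Maratos [11] showed that a merit function may reject an excellent unit step arbitrarily close to a solution.

The watchdog technique of Chamberlain et al. [7] and the curved search of Mayne & Polak [12] remove this difficulty by changing the line search, as does the recent method of Berahas et al. [1]. Other remedies change the merit function. Differentiable exact penalty functions were introduced by Fletcher [9] and Di Pillo & Grippo [8], and Powell & Yuan [16] proved eventual acceptance of the unit step for a function of this kind. The coefficient of the quadratic penalty must then be large enough. Bonnans [3] obtained acceptance with a nondifferentiable augmented Lagrangian, whose coefficient must be small enough. Both thresholds depend on the problem.

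Papadakis & Papalambros [14] proposed to avoid such thresholds by adding to the Lagrangian an "essentially quadratic" penalty of the kind used in multiplier methods (Kort & Bertsekas [10], Bertsekas [2]; see also Oikonomidis et al. [13]),

$$\phi(s)=c\left(\frac{s^\rho}{\rho}+\frac{s^2}{2}\right),\qquad c>0,\quad 1<\rho<2, \tag{1.1}$$

where $s$ is the infeasibility. They keep $c$ fixed and drive $\rho$ to one as the infeasibility vanishes. Their aim is to absorb both the error of the Hessian approximation off the tangent plane and the curvature of the constraints, without estimating either.

In this article we determine how well that aim can be met for equality constraints. We bound the two effects by $\tau$ and $\kappa$, and ask how short a step must be before its acceptance is guaranteed. We call this length the acceptance radius. Two kinds of merit function are considered: arbitrary fixed functions of first order data and the multiplier, and augmented Lagrangians whose convex penalty is reselected from the current constraint values, as in [14].

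We prove that a fixed convex penalty does as well as any merit function of either kind, up to absolute constants and for all $\tau,\kappa$ simultaneously. The functions (1.1), with constant $\rho$, give all the optimal power laws. If $\tau=\kappa=K$, the optimal exponent is $\rho=\sqrt2$. The radius is then of order $K^{-1-1/\sqrt2}$, compared with $K^{-3/2}$ when $K$ is known in advance.

The acceptance results cited above are asymptotic and concern particular merit functions. The example of Maratos excludes functions that increase with both the objective and the infeasibility, but not those that use multipliers or gradients. We know of no earlier bound covering the latter. Measuring the loss caused by unknown problem constants is familiar in stochastic optimization (Carmon & Hinder [5]), and cycles of SQP steps go back to Chamberlain [6].

The next section defines the acceptance radius. In Section 3 we estimate it for convex penalties, and in Section 4 we show that these estimates cannot be improved. Section 5 gives the cost of rejection in iterations on two examples.

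## 2. Motivation

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2.1}$$

where $x\in R^n$, $g=[g_1,\dots,g_l]^T$, and all functions are twice continuously differentiable. The dimensions $1\le l<n$ are arbitrary but fixed, and norms are Euclidean. Let $L(x,\lambda)=f(x)+\lambda^Tg(x)$.

An *iteration* consists of a problem, a point $x$ at which $\nabla g(x)$ has full column rank, and a symmetric positive definite matrix $B$. Its direction $d$, assumed nonzero, and its multiplier $\lambda$ are defined by

$$Bd+\nabla f(x)+\nabla g(x)\lambda=0,\qquad g(x)+\nabla g(x)^Td=0. \tag{2.2}$$

For $\tau\ge2$ and $\kappa\ge0$, the iteration is of *class* $(\tau,\kappa)$ if, for all $v\in R^n$ and all $z$ on the segment $[x,x+d]$,

$$v^TBv\ge\|v\|^2,\qquad \|\nabla g(x)\|\le2, \tag{2.3}$$

$$\|g''(z)[v,v]\|\le\kappa\|v\|^2, \tag{2.4}$$

$$\left|v^T[\nabla^2_{xx}L(z,\lambda)-B]v\right|\le\tfrac14v^TBv+\tau\|\nabla g(x)^Tv\|^2. \tag{2.5}$$

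Eq. (2.3) is a normalization. Eq. (2.5) requires $B$ to be accurate on the tangent plane only. It implies that $\nabla^2_{xx}L+\tau\nabla g\nabla g^T$ is positive definite, so $\tau$ bounds the convexification threshold used in [14].

These classes contain the usual local situation (Powell [15]). Suppose that $x_k$ tends to a solution with independent constraint gradients, and that the $B_k$ are bounded, uniformly positive definite and asymptotically exact on the tangent plane. Then $d_k\to0$, the multipliers converge, and Eq. (2.3) holds after scaling $f$ and $g$. For large $k$, the matrix in Eq. (2.5) has norm at most some $M$, and its tangential block has norm at most $1/8$. The left side of Eq. (2.5) is therefore at most

$$\tfrac14\|v\|^2+(8M^2+M)\|v_\perp\|^2,$$

where $v_\perp$ is the normal component of $v$. Thus all late iterations belong to one class.

We call an iteration *contracting* if there is a local minimizer $x^*$, with independent constraint gradients and satisfying the second order sufficient condition, such that

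$$\|x+d-x^*\|\le\tfrac14\|d\|. \tag{2.6}$$

The unit step then reduces the error by a factor of at least three, and $\|x-x^*\|$ lies between $\frac34\|d\|$ and $\frac54\|d\|$.

Let $m(\alpha)$ denote the value of the merit function at $z=x+\alpha d$. A *fixed first order merit function* has the form

$$m(\alpha)=\Phi\big(z,f(z),g(z),\nabla f(z),\nabla g(z),\lambda\big), \tag{2.7}$$

where the real valued function $\Phi$ is the same for all iterations. No continuity or monotonicity is assumed. This form includes the absolute value merit function, augmented Lagrangians, the functions of [8,9] and norms of the optimality residual, when their parameters are fixed or depend on $\lambda$ alone.

A *reselected convex penalty* gives

$$m(\alpha)=L(z,\lambda)+P\big(g(z);g(x)\big), \tag{2.8}$$

where $P$ is convex in its first argument, vanishes when that argument is zero, and depends arbitrarily on the second. Since $\nabla g(x)^Td=-g(x)$, the merit function of [14] has this form for problem (2.1).

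The unit step is *accepted* if $m(1)<m(0)$. We define the *acceptance radius* by

$$R(\tau,\kappa)=\inf\{\|d\| : \text{the iteration is contracting, of class }(\tau,\kappa),\text{ and its unit step is rejected}\}, \tag{2.9}$$

with $\inf\emptyset=\infty$. It is nonincreasing in both arguments. A zero radius means that arbitrarily short contracting steps are rejected.

Driving $\rho$ to one does not exclude such rejections. Consider the second test problem of [14],

$$f=10(x_1^2+x_2^2-1)-x_1,\qquad g=x_1^2+x_2^2-1.$$

Take $c=1$, as in that paper, and $B=I$, which is the exact Hessian of the Lagrangian at $x^*=(1,0)$. For $0<g(x)<1$, the rule in Eq. (3.9) of [14] reduces to $\rho=1+1/(1-\ln g(x))$.

At $x=\sqrt{1+\varepsilon^4}\,(\cos\varepsilon,\sin\varepsilon)$ we have

$$g(x)=\varepsilon^4,\qquad g(x+d)=\|d\|^2=\varepsilon^2(1+o(1)),\qquad x+d-x^*=O(\varepsilon^2).$$

The Lagrangian changes by $-(\frac12+o(1))\varepsilon^2$, while $g(x+d)^{\rho-1}\to e^{-1/2}$. Hence

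$$m(1)-m(0)=\left(e^{-1/2}-\tfrac12+o(1)\right)\varepsilon^2>0$$

for small $\varepsilon$. We do not claim that these points lie on one run. They show that closeness to the solution does not ensure acceptance under this rule, and they suggest keeping the exponent constant.

## 3. Stepsize Analysis

We call $\phi(s)=\int_0^sp(\xi)\,d\xi$ *admissible* if, on $(0,\infty)$, the function $p$ is positive and nondecreasing and $p(s)/s$ is nonincreasing. We set $p(0)=p(0+)$. Then $p$ is continuous, $\phi$ is convex, and

$$\tfrac12sp(s)\le\phi(s)\le sp(s). \tag{3.1}$$

The penalty (1.1) is admissible. Let $R_\phi$ denote the acceptance radius of

$$m(\alpha)=L(x+\alpha d,\lambda)+\phi(\|g(x+\alpha d)\|). \tag{3.2}$$

With $\gamma=\|g(x)\|$, Eq. (2.2) gives the right derivative

$$m'(0)=-d^TBd-\gamma p(\gamma)<0.$$

The next lemma is a quantitative form of the standard Taylor argument for augmented Lagrangians (see [3,4]). It does not require Eq. (2.6).

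<u>Lemma 3.1.</u> Let $\phi$ be admissible, and consider an iteration of class $(\tau,\kappa)$ with $\|d\|\le r$. If $\alpha\in(0,1]$ satisfies

$$p(2r)\ge4\alpha\tau r,\qquad \alpha\kappa\,p(\alpha\kappa r^2/2)\le\tfrac12, \tag{3.3}$$

then

$$m(\alpha)\le m(0)+\tfrac18\alpha\,m'(0). \tag{3.4}$$

Proof: From Eqs. (2.2) and (2.5),

$$L(x+\alpha d,\lambda)-L(x,\lambda)\le-\tfrac38\alpha\,d^TBd+\tfrac12\alpha^2\tau\gamma^2.$$

Put $s=\alpha\kappa\|d\|^2/2$. Eq. (2.4) gives $\|g(x+\alpha d)\|\le(1-\alpha)\gamma+\alpha s$. Since $\phi$ is increasing and convex,

$$\frac{m(\alpha)-m(0)}{\alpha}\le-\tfrac38d^TBd+\phi(s)+\tfrac12\alpha\tau\gamma^2-\phi(\gamma). \tag{3.5}$$

By Eqs. (3.1) and (3.3), $\phi(s)\le\frac14\|d\|^2\le\frac14d^TBd$. Also $\gamma\le2r$, so the monotonicity of $p(s)/s$ gives $p(\gamma)\ge2\alpha\tau\gamma$. The last two terms of Eq. (3.5) therefore sum to at most $-\frac14\gamma p(\gamma)$, and Eq. (3.4) follows. ●

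<u>Lemma 3.2.</u> Let $\phi$ be given by Eq. (1.1) with constant $c$ and $\rho$, and put

$$a=\frac1{2-\rho},\qquad b=\frac{\rho}{2\rho-2},\qquad c_0=\tfrac14\min\{c,1/c\}. \tag{3.6}$$

For an iteration of class $(\tau,\kappa)$ with $\kappa>0$ and $\|d\|\le r\le1$, Eq. (3.4) holds whenever

$$0<\alpha\le\min\left\{1,\ \frac{c_0}{\tau r^{1/a}},\ \frac{c_0}{\kappa r^{1/b}}\right\}. \tag{3.7}$$

In particular,

$$R_\phi(\tau,\kappa)\ge\min\{(c_0/\tau)^a,\ (c_0/\kappa)^b\}. \tag{3.8}$$

Proof: First, $4\alpha\tau r\le cr^{\rho-1}\le p(2r)$. Next, $s=\alpha\kappa r^2/2\le c_0r^{2/\rho}\le1$, so

$$p(s)\le2cs^{\rho-1}\le2cr^{1/b},\qquad \alpha\kappa p(s)\le2cc_0\le\tfrac12.$$

Thus Lemma 3.1 applies. Taking $\alpha=1$ gives Eq. (3.8). ●

As $\rho$ ranges over $(1,2)$, the pair in Eq. (3.6) ranges over the whole branch

$$(a-1)(b-1)=\tfrac12,\qquad a,b>1. \tag{3.9}$$

Lowering $\rho$ improves the tolerance of Hessian error and worsens the tolerance of curvature. For comparison, if $\tau$ is known we may take $\phi(s)=\tau s^2$, and Lemma 3.1 gives

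$$R_\phi(\tau,\kappa)\ge\frac1{\kappa\sqrt{2\tau}}. \tag{3.10}$$

## 4. Global Descent and the Limits of Acceptance

A function cannot decrease at every step of a closed path. We construct four contracting iterations, on four different problems, whose first order data form such a path. Two have a curved constraint and a small Hessian error. The other two have a linear constraint and a large Hessian error.

<u>Lemma 4.1.</u> For every merit function of the form (2.7), every $\tau\ge256$ and every $\kappa>0$,

$$R(\tau,0)\le\frac8{\tau\kappa}\qquad\text{or}\qquad R(2,\kappa)\le\frac8{\kappa\sqrt\tau}. \tag{4.1}$$

Proof: It is enough to treat $n=2$, $l=1$. For other dimensions, append variables $\zeta\in R^{n-2}$, add $\frac12\|\zeta\|^2$ to $f$, impose $\zeta_1=\dots=\zeta_{l-1}=0$, extend $B$ by the identity and start at $\zeta=0$.

Write the variables as $(u,y)$ and put

$$\theta=\frac2{\sqrt\tau}\le\frac18,\qquad r=\frac{2\theta}\kappa,\qquad t=\theta r=\frac8{\tau\kappa},\qquad w=u-\frac r2.$$

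We prescribe the data in Table 1.

TABLE 1. First order data on the closed path.

| Point | $(u,y)$ | $f$ | $\nabla f$ | $g$ | $\nabla g$ |
|---|---|---|---|---|---|
| $A_-$ | $(-r/2,0)$ | $r^2/2$ | $(-r,-t)$ | $0$ | $(-\theta,1)$ |
| $C_+$ | $(r/2,t)$ | $0$ | $(0,t)$ | $t$ | $(\theta,1)$ |
| $A_+$ | $(r/2,0)$ | $r^2/2$ | $(r,-t)$ | $0$ | $(\theta,1)$ |
| $C_-$ | $(-r/2,t)$ | $0$ | $(0,t)$ | $t$ | $(-\theta,1)$ |

At each of these points, with $\sigma=\nabla g^Tv$, we have

$$v_2^2\le2\theta^2v_1^2+2\sigma^2. \tag{4.2}$$

*The step from $A_-$ to $C_+$.* Take

$$f=\tfrac12w^2+y(y-t),\qquad g=y+\frac\kappa2\left(u^2-\frac{r^2}4\right),\qquad B=I. \tag{4.3}$$

These functions have the prescribed data at $A_-$ and $C_+$. At $A_-$, Eq. (2.2) is solved by $d=(r,t)$, $\lambda=0$. Thus the unit step ends at $C_+$, and $\|d\|\le2r=8/(\kappa\sqrt\tau)$. The left side of Eq. (2.5) equals $v_2^2$, so Eq. (4.2) shows that the iteration is of class $(2,\kappa)$.

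The objective is coercive and vanishes at the feasible point $(r/2,0)$. A global solution $x^*$ therefore exists and satisfies

$$\tfrac12w^2+(y-t/2)^2\le t^2/4.$$

It follows that $\|C_+-x^*\|\le2t\le2\theta\|d\|$, and that the multiplier $\lambda^*=t-2y^*$ satisfies $|\lambda^*|\le t$. The Hessian of the Lagrangian at the solution is $\mathrm{diag}(1+\kappa\lambda^*,2)$. It is positive definite because $\kappa t=2\theta^2<1$. Hence the iteration is contracting.

*The step from $C_+$ to $A_+$.* Let $S(s)=(1+\cos\pi s)/2$, and take

$$g=y+\theta w,\qquad B=\mathrm{diag}(\theta^{-2},1),$$

$$f=\frac{w^2}{2\theta^2}+rw\left(1-\frac gt\right)+y(y-t)+\frac{r^2}2S\left(\frac gt\right). \tag{4.4}$$

Since $S(0)=1$ and $S(1)=S'(0)=S'(1)=0$, these functions have the prescribed data at $C_+$ and $A_+$. At $C_+$, Eq. (2.2) is solved by $d=(0,-t)$, $\lambda=0$, so the unit step ends at $A_+$. At every point,

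$$v^T(\nabla^2f-B)v=v_2^2-\frac{2v_1\sigma}\theta+\frac{S''(g/t)\,\sigma^2}{2\theta^2}.$$

We use Eq. (4.2), $|S''|\le\pi^2/2$ and $2|v_1\sigma|/\theta\le v_1^2+\sigma^2/\theta^2$. The absolute value of this expression is then at most

$$(1+2\theta^2)v_1^2+\left(2+\frac{1+\pi^2/4}{\theta^2}\right)\sigma^2\le2\theta^2v^TBv+\tau\sigma^2.$$

Thus the iteration is of class $(\tau,0)$.

On the feasible line $y=-\theta w$, the objective is the strictly convex quadratic

$$\left(\frac1{2\theta^2}+\theta^2\right)w^2+(r+\theta t)w+\frac{r^2}2.$$

Its minimizer satisfies $|w^*|\le\theta t(1+\theta^2)$. Hence $\|A_+-x^*\|\le2\theta t=2\theta\|d\|$, and this iteration is also contracting.

*Closing the path.* Reflecting both problems by $u\mapsto-u$ gives iterations from $A_+$ to $C_-$ and from $C_-$ to $A_-$. They have the same classes and step lengths as before, and their data agree with Table 1. All four multipliers are zero. The four differences $m(1)-m(0)$ therefore sum to zero, and at least one unit step is rejected. This proves Eq. (4.1). ●

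The steps in this proof become arbitrarily good as $\tau$ grows. The relative error of $B$ on the tangent plane is at most $2\theta^2$, and the error in $x$ is multiplied by $O(\theta)$.

For many merit functions, quadratic problems suffice. Replacing $S$ by $(1-s)^2$ preserves all the estimates, and changes the data only by adding a multiple of $\nabla g$ to $\nabla f$ at the feasible end point. This does not affect Fletcher's function or any merit function that uses no gradients.

We show next that reselecting the penalty does not help.

<u>Lemma 4.2.</u> Eq. (4.1) also holds, for all $\tau\ge256$ and $\kappa>0$, for every merit function of the form (2.8).

Proof: We may again take $n=2$, $l=1$. Let $t=8/(\tau\kappa)$ and $\varphi(s)=P(s;t)$. We use two iterations with $B=I$ and $g(x)=t$.

For the first, take

$$f=\tfrac12(u^2+\tau y^2),\qquad g=y,\qquad x=(0,t).$$

It is of class $(\tau,0)$. The unit step has length $t$ and reaches the solution. The merit function changes by $(\tau/2-1)t^2-\varphi(t)$.

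For the second, put $r=t\sqrt{\tau/2}$ and take

$$f=\tfrac12(u^2+y^2),\qquad g=y+\tfrac12\kappa(u+r)^2,\qquad x=(-r,t).$$

Then $d=(r,-t)$, $\lambda=0$ and $g(x+d)=2t$. The iteration is of class $(2,\kappa)$, and $8t\le\|d\|\le t\sqrt\tau$. Since $(0,-2t)$ is feasible, a global solution lies within $2t$ of $x+d=0$. Its multiplier satisfies $\kappa|\lambda^*|\le2\kappa t<1$, so the iteration is contracting. The merit function changes by $-\frac12(r^2+t^2)+\varphi(2t)-\varphi(t)$.

The sum of the two changes is

$$(\tau/4-3/2)t^2+\varphi(2t)-2\varphi(t).$$

It is positive because $\varphi$ is convex and $\varphi(0)=0$. One of the two steps is therefore rejected. ●

By monotonicity, Eq. (4.1) implies

$$R(\tau,\kappa)\le\frac8{\kappa\sqrt\tau}\qquad(\tau\ge256,\ \kappa>0), \tag{4.5}$$

so Eq. (3.10) has the best possible order when $\tau$ is known. Eq. (4.1) says more, because it links two different classes. This link is enough to construct a convex penalty that performs as well as the given merit function.

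<u>Theorem 4.3.</u> Let $R$ be the acceptance radius of a merit function of the form (2.7) or (2.8). There is one admissible penalty $\phi$ such that

$$R_\phi(\tau,\kappa)\ge\tfrac12R(128\tau,\kappa)\qquad\text{for all }\tau\ge2,\ \kappa>0. \tag{4.6}$$

If $R$ is everywhere positive, this penalty also satisfies

$$\phi'(s)\to0,\qquad \phi'(s)/s\to\infty\qquad\text{as }s\to0+. \tag{4.7}$$

Proof: If $R(2,\kappa)=0$ for every $\kappa>0$, any admissible penalty will do. Assume otherwise. For $s>0$ define the nonincreasing function

$$\omega(s)=\sup\big(\{256\}\cup\{\tau\ge256: R(\tau,0)>s\}\big).$$

We first show that, if $\kappa>0$, $0<r\le1/(4\kappa)$ and $2r<R(2,\kappa)$, then

$$s\,\omega(s)\le8/\kappa\qquad\text{for }0<s\le\kappa r^2/2. \tag{4.8}$$

Put $\tau'=8/(\kappa s)$. Then $\tau'\ge256$ and $8/(\kappa\sqrt{\tau'})\le2r$. The second alternative of Eq. (4.1) fails for $(\tau',\kappa)$, so $R(\tau',0)\le s$. Hence $\omega(s)\le\tau'$, which is Eq. (4.8).

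Now define

$$p(s)=\frac1{16}\sup_{0<\xi\le s}\xi\,\omega(\xi)=\frac s{16}\sup_{0<\eta\le1}\eta\,\omega(\eta s). \tag{4.9}$$

Eq. (4.8) applies to at least one pair $(\kappa,r)$. Together with the monotonicity of $\omega$, this shows that $p$ is finite. The first expression in Eq. (4.9) shows that $p$ is positive and nondecreasing. The second shows that $p(s)/s$ is nonincreasing. Its integral $\phi$ is therefore admissible.

Let $\tau\ge2$, $\kappa>0$ and $0<2r<R(128\tau,\kappa)$. Eq. (4.5) gives $r<1/(4\kappa)$, and monotonicity gives $2r<R(2,\kappa)$. Thus Eq. (4.8) yields

$$p(\kappa r^2/2)\le\frac1{2\kappa}. \tag{4.10}$$

We also have $R(128\tau,0)>2r$, so $\omega(2r)\ge128\tau$ and

$$p(2r)\ge16\tau r. \tag{4.11}$$

Lemma 3.1 with $\alpha=1$ gives $R_\phi(\tau,\kappa)\ge r$, which proves Eq. (4.6).

If $R$ is everywhere positive, Eqs. (4.10) and (4.11) hold for every $\tau,\kappa$ and all sufficiently small $r$. This gives Eq. (4.7). ●

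Eq. (4.7) describes the feature of essentially quadratic penalties emphasized in [14]: zero slope and unbounded curvature at feasibility. We can now identify the attainable power laws.

<u>Theorem 4.4.</u> Let $R$ be the acceptance radius of a merit function of the form (2.7) or (2.8).

(i) Suppose that, for some $\delta>0$ and all $\tau,\kappa\ge2$, we have $R(\tau,2)\ge\delta\tau^{-a}$ and $R(2,\kappa)\ge\delta\kappa^{-b}$. Then

$$a>1,\qquad b>1,\qquad (a-1)(b-1)\ge\tfrac12. \tag{4.12}$$

Conversely, for each pair satisfying Eq. (4.12), some penalty (1.1) and some $\delta>0$ give $R_\phi(\tau,\kappa)\ge\delta\min\{\tau^{-a},\kappa^{-b}\}$ for all $\tau,\kappa\ge2$.

(ii) For every $T\ge256$, at least one of $K=T$ and $K=T^{1/\sqrt2}$ satisfies

$$R(K,K)\le8K^{-1-1/\sqrt2}. \tag{4.13}$$

The penalty (1.1) with $\rho=\sqrt2$ satisfies $R_\phi(K,K)\ge(c_0/K)^{1+1/\sqrt2}$ for all $K\ge2$. No other constant exponent in Eq. (1.1) guarantees this order for all $K$.

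Proof: (i) Fix $\nu>0$, put $\kappa=\tau^\nu$ in Eq. (4.1), and let $\tau\to\infty$. One alternative holds for arbitrarily large $\tau$. Since $R(\tau,0)\ge R(\tau,2)$, we obtain

$$a\ge1+\nu\qquad\text{or}\qquad b\ge1+\frac1{2\nu}.$$

Small $\nu$ gives $a>1$. Letting $\nu$ decrease to $a-1$ gives the rest of Eq. (4.12). The converse follows from Eqs. (3.8) and (3.9).

(ii) Put $\tau=T$ and $\kappa=T^{1/\sqrt2}$. Then

$$\tau\kappa=\tau^{1+1/\sqrt2},\qquad \kappa\sqrt\tau=\kappa^{1+1/\sqrt2},$$

so Eq. (4.1) and monotonicity give Eq. (4.13).

For $\rho=\sqrt2$, both exponents in Eq. (3.6) equal $1+1/\sqrt2$, and Eq. (3.8) gives the stated guarantee. For any other $\rho$, one of them is smaller. If that penalty also guaranteed the order $K^{-1-1/\sqrt2}$, the hypothesis of (i) would hold with this smaller exponent and with the other equal to $1+1/\sqrt2$. This contradicts Eq. (4.12). ●

The value $\sqrt2$ comes from giving $\tau$ and $\kappa$ equal weight. Other weights select other points of the curve (3.9).

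Some restriction on the acceptance test is necessary for these results. For example, the iteration dependent penalty $\|d\|^{-2/3}\|g\|^2$ is of neither form (2.7) nor (2.8). By Lemma 3.1, it has $R(K,K)\ge\frac12K^{-3/2}$. Such an improvement has a consequence for global convergence.

<u>Corollary 4.5.</u> Consider any deterministic test for accepting the unit step that depends only on $B$, the points $x$ and $x+d$, and the function values and gradients at these points. Define its radius by Eq. (2.9). If Eq. (4.1) fails for some $\tau\ge256$ and $\kappa>0$, there is a polynomial problem on which the test accepts an endless cycle of four nonzero unit SQP steps, with $B_k$ alternating between two positive definite matrices.

Proof: The test accepts all four steps of Lemma 4.1. The constraint in Eq. (4.3) has the data of Table 1 at all four points. By Hermite interpolation, one polynomial objective has the tabulated values and gradients as well. On this problem, the directions and the inputs to the test are those of the four accepted steps. ●

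## 5. The Line Search and Two Examples

A single rejected step need not be expensive. We now show that, for convex penalties, the same conflict delays an entire run. For $K\ge2$, the first problem is

$$\text{minimize }\tfrac12(u^2+Ky^2)\quad\text{subject to } y=0,\qquad x_0=\left(0,\frac1{2K}\right), \tag{5.1}$$

and the second is

$$\text{minimize }\tfrac12u^2\quad\text{subject to } y+\tfrac12Ku^2=0,\qquad x_0=\left(\frac1{4K},-\frac1{32K}\right). \tag{5.2}$$

Both have the solution $(0,0)$. We use $B_k=I$, which is exact on the tangent plane there. One unit step solves the first problem, and divides the error of the second by $\sqrt{65}$. Let $N_1(K)$ and $N_2(K)$ be the respective numbers of iterations taken to reach $\|x_k\|\le\frac12\|x_0\|$. We write $m_k$ for the function (3.2) at iteration $k$.

<u>Theorem 5.1.</u> Let $\phi:[0,\infty)\to[0,\infty)$ be convex and independent of $K$, with $\phi(0)=0$. Let the stepsizes be any numbers $\alpha_k\in(0,1]$ with $m_k(\alpha_k)\le m_k(0)$. Then, for every $K\ge2$ and with $K'=K^{\sqrt2}$,

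$$N_2(K)>\frac{K^{\sqrt2-1}}{864}\qquad\text{or}\qquad N_1(K')\ge\frac{(K')^{\sqrt2-1}}{24}. \tag{5.3}$$

Conversely, let $\phi$ be given by Eq. (1.1) with $\rho=\sqrt2$ and fixed $c$, and halve the stepsize from unity until Eq. (3.4) holds. Then $N_1(K)$ and $N_2(K)$ are both $O(K^{\sqrt2-1})$.

Proof: In problem (5.2), put $U=Ku$, $G=Kg$ and $\Lambda=K\lambda$. Solving Eq. (2.2) gives $Kd=(-D,-\Lambda)$, where

$$D=\frac{U(1+G)}{1+U^2},\qquad \Lambda=\frac{G-U^2}{1+U^2}.$$

Therefore

$$U_{k+1}=U_k-\alpha_kD_k,\qquad G_{k+1}=(1-\alpha_k)G_k+\tfrac12\alpha_k^2D_k^2. \tag{5.4}$$

Starting from $U_0=1/4$ and $G_0=0$, induction gives

$$|U_k|\le\tfrac14,\qquad 0\le G_k\le\tfrac1{32},\qquad |D_k|\le\tfrac14,\qquad |\Lambda_k|\le\tfrac1{16}. \tag{5.5}$$

Suppose that the first alternative of Eq. (5.3) fails. Let $N$ be the first index with $U_N\le1/6$. Since $K\|x_0\|/2<1/6$, we have $N\le N_2(K)$.

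For $k<N$ we have $D_k>1/7$. The first $N-1$ steps reduce $U$ by less than $1/12$, so $\sum_{k<N}\alpha_k\le2$. Put $\bar G=\max_{k\le N}G_k$. Summing Eq. (5.4) gives

$$\tfrac12\sum_{k<N}\alpha_k^2D_k^2=G_N+\sum_{k<N}\alpha_kG_k\le3\bar G,\qquad \sum_{k<N}|G_{k+1}-G_k|\le5\bar G. \tag{5.6}$$

Also $\sum_{k<N}\alpha_kD_k\ge1/12$. The Cauchy–Schwarz inequality now gives

$$\bar G\ge\frac1{864N}\ge K^{1-\sqrt2}.$$

In the scaled variables, $K^2m_k=\frac12U^2+\Lambda_kG+K^2\phi(G/K)$. We sum the descent inequalities up to the index at which $\bar G$ is attained. Using Eqs. (5.5) and (5.6), we obtain

$$K^2\phi(\bar G/K)\le\tfrac1{32}+\tfrac5{16}\bar G<1.$$

Since $\phi$ is nondecreasing,

$$\phi(1/K')\le K^{-2}. \tag{5.7}$$

Now consider problem (5.1) with parameter $K'$, and put $t=1/(2K')$. At an iterate $(0,y)$ with $0<y\le t$, the direction is $(0,-y)$ and

$$m(\alpha)-m(0)=-\alpha y^2+\tfrac12K'\alpha^2y^2+\phi((1-\alpha)y)-\phi(y).$$

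By convexity, the slopes of $\phi$ on $[0,t]$ are at most $\phi(2t)/t$. Descent and Eq. (5.7) therefore imply

$$\alpha y\le\frac2{K'}\left(t+\frac{\phi(2t)}t\right)\le\frac6{K'}K^{\sqrt2-2}.$$

Halving the error requires a total displacement of $1/(4K')$. Hence

$$N_1(K')\ge\frac{K^{2-\sqrt2}}{24}=\frac{(K')^{\sqrt2-1}}{24}.$$

For the converse, all iterations on both problems have $\|d\|\le1/K$ and are of class $(K,K)$. This is immediate for problem (5.1). For problem (5.2) it follows from Eq. (5.5) and

$$|\Lambda v_1^2-v_2^2|\le\tfrac3{16}v_1^2+2(Uv_1+v_2)^2.$$

Lemma 3.2 with $r=1/K$ gives $\alpha_k\ge\frac12c_0K^{1-\sqrt2}$.

On problem (5.1), each step multiplies the error by $1-\alpha_k$. On problem (5.2), Eqs. (5.4) and (5.5) give

$$|U_{k+1}|\le(1-\alpha_k/2)|U_k|,\qquad G_{k+1}\le(1-\alpha_k)G_k+\alpha_k|U_k|/4.$$

Thus $V_k=|U_k|+G_k$ satisfies $V_{k+1}\le(1-\alpha_k/4)V_k$. Since $K\|x_k\|\le2V_k$ and $V_0\le K\|x_0\|$, both errors are halved in $O(K^{\sqrt2-1})$ iterations. ●

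## 6. Conclusion

We examined how early a merit function can be relied upon to accept the unit SQP step when the Hessian error and the constraint curvature are unknown. For equality constraints, neither a fixed use of gradients nor reselection of a convex penalty from the current constraint values improves on fixed convex penalties by more than absolute constants. The penalties used in [14] give all the optimal power laws when their exponent is held constant. With equal bounds on the two unknown quantities, the optimal exponent is $\sqrt2$. The same exponent minimizes the worst case growth of the iteration count on the examples of Section 5.

The numerical constants have not been optimized. The bounds do not cover second order corrections, or tests that use second derivatives or information from earlier iterations.

## References

[1] Berahas, A. S., Bollapragada, R., and Shi, J., "Modified Line Search Sequential Quadratic Methods for Equality-Constrained Optimization with Unified Global and Local Convergence Guarantees," arXiv:2406.11144, 2024.

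[2] Bertsekas, D. P., "Constrained Optimization and Lagrange Multiplier Methods," Academic Press, New York, 1982.

[3] Bonnans, J. F., "Asymptotic Admissibility of the Unit Stepsize in Exact Penalty Methods," SIAM J. Control Optim., Vol. 27, pp. 631-641, 1989.

[4] Bonnans, J. F., Gilbert, J. C., Lemaréchal, C., and Sagastizábal, C. A., "Numerical Optimization: Theoretical and Practical Aspects," 2nd ed., Springer, Berlin, 2006.

[5] Carmon, Y., and Hinder, O., "The Price of Adaptivity in Stochastic Convex Optimization," Proc. Conference on Learning Theory, 2024.

[6] Chamberlain, R. M., "Some Examples of Cycling in Variable Metric Methods for Constrained Minimization," Mathematical Programming, Vol. 16, pp. 378-383, 1979.

[7] Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C., "The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization," Mathematical Programming Study, Vol. 16, pp. 1-17, 1982.

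[8] Di Pillo, G., and Grippo, L., "A New Class of Augmented Lagrangians in Nonlinear Programming," SIAM J. Control Optim., Vol. 17, pp. 618-628, 1979.

[9] Fletcher, R., "A Class of Methods for Nonlinear Programming with Termination and Convergence Properties," in Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970.

[10] Kort, B. W., and Bertsekas, D. P., "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conf. Decision & Control, New Orleans, 1972.

[11] Maratos, N., "Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems," Ph.D. Thesis, University of London, 1978.

[12] Mayne, D. Q., and Polak, E., "A Superlinearly Convergent Algorithm for Constrained Optimization Problems," Mathematical Programming Study, Vol. 16, pp. 45-61, 1982.

[13] Oikonomidis, K. A., Bodard, A., Laude, E., and Patrinos, P., "Global Convergence Analysis of the Power Proximal Point and Augmented Lagrangian Method," arXiv:2312.12205, 2023.

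[14] Papadakis, N. A., and Papalambros, P. Y., "Essentially Quadratic Penalty Functions and the Maratos Effect," Technical Report UM-MEAM-89-06, The University of Michigan, Ann Arbor, 1989.

[15] Powell, M. J. D., "The Convergence of Variable Metric Methods for Nonlinearly Constrained Optimization Calculations," in Nonlinear Programming 3 (O. L. Mangasarian, R. R. Meyer and S. M. Robinson, eds.), Academic Press, New York, 1978.

[16] Powell, M. J. D., and Yuan, Y., "A Recursive Quadratic Programming Algorithm that Uses Differentiable Exact Penalty Functions," Mathematical Programming, Vol. 35, pp. 265-278, 1986.
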